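\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{longtable}

\newcommand{\T}{{\mathcal T}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\eop}{\hfill$\square$\smallskip}

\begin{document}

\begin{center}
\large The length of algorithms for multiplication of $3\times3$ \\
matrices invariant under octahedral conjugation
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
Let $S_4$ act on complex $3\times3$ matrices by conjugation with signed permutation matrices, and let $S_3$ permute the three factors of the matrix multiplication tensor in the standard way. Burichenko proved that an algorithm invariant under the resulting group $S_4\times S_3$ has length at least $24$, and asked whether such an algorithm can be shorter than the standard one. We show that it cannot: the least length is $27$. We also show that the bound $24$ already holds for the subgroup $S_4$, and that for the subgroup $S_4\times Z_3$ the least length is exactly $25$, the length of the Grochow--Moore algorithm.

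({\em MSC classification 68Q25, 20C}).
\end{abstract}

{\bf 1. Introduction.} Laderman's algorithm [1] multiplies two $3\times3$ matrices with $23$ multiplications, and it is not known whether a shorter bilinear algorithm exists over $\CC$. One way to look for short algorithms, proposed by Burichenko [2] and independently by Chiantini, Ikenmeyer, Landsberg and Ottaviani [3], is to prescribe a group of symmetries in advance.

Along these lines Grochow and Moore [4] constructed a very symmetric algorithm of length $25$, and Ballard, Ikenmeyer, Landsberg and Ryder [5] found one of length $23$ with group $Z_4\times Z_3$. In the negative direction, Burichenko [6,7] excluded all lengths $\leq23$ for a certain group $S_4\times S_3$. Over the field of two elements some groups were excluded by Yang [8], and a recent preprint of Tomar [9] gives the optimality of $23$; these results do not apply over $\CC$. In the present article we strengthen Burichenko's theorem with respect to both the length and the group.

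We state the result in the language of tensors. Matrix indices are taken from ${\mathbb Z}/3=\{0,1,2\}$. Let $M=M_3(\CC)$, let $e_{ij}$ be the matrix units, and put
$$ \T=\sum_{i,j,k}e_{ij}\otimes e_{jk}\otimes e_{ki}\in M^{\otimes3}. $$
A {\em decomposition of length $l$}, or an algorithm, is a set of $l$ nonzero decomposable tensors $x\otimes y\otimes z$ with sum $\T$.

Denote by $A\cong S_4$ the octahedral group, consisting of the signed permutation matrices of determinant $1$. It acts on $M^{\otimes3}$ by simultaneous conjugation of the factors. The transformations
$$ \sigma(x\otimes y\otimes z)=z\otimes x\otimes y,\qquad
\rho(x\otimes y\otimes z)=x^t\otimes z^t\otimes y^t $$
generate a group $B\cong S_3$ which commutes with $A$. The group $G=A\times B$ fixes $\T$, and it is the group studied in [6,7]. For $H\leq G$ let $\ell(H)$ be the least length of a decomposition whose terms are permuted by $H$. The theorem of [6,7] says that $\ell(G)\geq24$. Our main result is the following.
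\smallskip

{\bf Theorem 1.} {\em 1) There is no $A$-invariant decomposition of $\T$ of length $\leq23$.

2) $\ell(A\times\langle\sigma\rangle)=25$.

3) $\ell(G)=27$.}
\smallskip

Statement 1) draws the conclusion of [6,7] from invariance under a subgroup of index $6$. Statement 2) says that the algorithm of [4] is optimal among the $A\times\langle\sigma\rangle$-invariant ones; here only the lower bound is new. Statement 3) answers the question, asked in the introduction of [6], whether a $G$-invariant decomposition can be shorter than the standard one.

We borrow from [6] the description of orbits by semiinvariants of their stabilizers, and from [4,7] the idea of comparing orbit sums in the space of invariants. The splitting of $M$ into diagonal, symmetric and skew parts, and tensors of the shape appearing in Proposition 6, were used in [4]. We do not need the table of $44$ families of $G$-orbits from [6]. Instead, we choose invariants of $A$ most of which vanish on a given short orbit. Counting then disposes of most cases, and the remaining ones can be solved by hand. Sections 2--4 prepare this argument, Sections 5 and 6 prove statement 1), and Sections 7 and 8 prove statements 2) and 3).

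{\bf Remark.} By the theorem, $\ell(A)$ is $24$ or $25$. We do not determine which. Note also that statement 1) concerns the particular group $A$: Laderman's algorithm is invariant under another group isomorphic to $S_4$, see [2].
\medskip

{\bf 2. Invariant forms.} Let $U$ be a two-dimensional space with basis $s,a$, and put
$$ p=s+a,\qquad q=s-a. $$
A bar denotes the linear map $s\mapsto s$, $a\mapsto-a$, as well as its tensor powers. We omit the sign $\otimes$ between elements of $U$ and denote coordinates by superscripts. For example, $Y=qp=ss+sa-as-aa$ has $Y^{as}=-1$. A coordinate is {\em even} or {\em odd} according to the number of letters $a$ in it, and $Y^+$, $Y^-$ are the even and odd parts of $Y$. The sign $\sim$ means proportionality with a nonzero coefficient, and $\omega$ is a primitive cubic root of $1$.

We describe a matrix $x\in M$ by its diagonal entries $\xi_k=x_{kk}$ and the three vectors
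$$ x_k=x_{k+1,k+2}\,p+x_{k+2,k+1}\,q\in U. $$
Put $\hat\xi_i=\sum_k\omega^{ik}\xi_k$. The diagonal entries of matrices $y$ and $z$ are denoted by $\eta_k$ and $\zeta_k$.

The group $A$ is generated by its diagonal subgroup $V\cong Z_2\times Z_2$ and two elements $\pi,\tau$ acting by $\pi e_{ij}=e_{i+1,j+1}$ and $\tau e_{ij}=e_{-i,-j}$. An element ${\rm diag}(\varepsilon_0,\varepsilon_1,\varepsilon_2)\in V$ fixes $\xi_k$ and multiplies $x_k$ by $\varepsilon_k$. The element $\pi$ replaces $(\xi_k,x_k)$ by $(\xi_{k-1},x_{k-1})$, and $\tau$ replaces it by $(\xi_{-k},\bar x_{-k})$.

Define linear maps on $M^{\otimes3}$ by their values on $w=x\otimes y\otimes z$:
\begin{align*}
\Theta&=\sum_k\bigl(x_ky_{k+1}z_{k+2}+\bar x_k\bar y_{k+2}\bar z_{k+1}\bigr),\\
\Lambda_1&=\hat\xi_0\sum_k(y_kz_k)^+,\\
\Psi_1&=\sum_k\bigl((\xi_{k+1}+\xi_{k+2}-2\xi_k)(y_kz_k)^++(\xi_{k+2}-\xi_{k+1})(y_kz_k)^-\bigr),\\
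\Delta_{ijl}&=\hat\xi_i\hat\eta_j\hat\zeta_l+\hat\xi_{-i}\hat\eta_{-j}\hat\zeta_{-l},
\qquad ijl\in\{000,111,012,120,201\}.
\end{align*}
Replacing $(x,y,z)$ by $(y,z,x)$ in $\Lambda_1,\Psi_1$ gives $\Lambda_2,\Psi_2$, and replacing it by $(z,x,y)$ gives $\Lambda_3,\Psi_3$. All these maps are invariant under $V$, $\pi$ and $\tau$, and hence under $A$. Also, $\Theta(\sigma w)$ is the cyclic shift of $\Theta(w)$.

If an $A$-orbit has length $l$ and contains $w$, we call the values of these maps on $(l/6)w$ the {\em contributions} of the orbit. From now on the factor $l/6$ is absorbed into $w$. An orbit {\em touches} a map, or a set of its coordinates, if its contribution there is nonzero.
\smallskip

{\bf Proposition 2.} {\em The contributions of the orbits of an $A$-invariant decomposition add up to}
$$ \Theta=ppp,\qquad \Lambda_m=ss-aa,\qquad \Psi_m=qp\quad(m=1,2,3),\qquad \Delta_{ijl}=1. $$

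{\bf Proof.} We must check that the values on $\T$ are six times those stated. Each of the three terms $e_{kk}^{\otimes3}$ gives $2$ in every $\Delta_{ijl}$. Each of the six terms with distinct $i,j,k$ gives $ppp$ in $\Theta$. Each of the six terms
$$ e_{k+1,k+1}\otimes e_{k+1,k+2}\otimes e_{k+2,k+1},\qquad
e_{k+2,k+2}\otimes e_{k+2,k+1}\otimes e_{k+1,k+2} $$
gives $ss-aa$ in $\Lambda_1$ and $qp$ in $\Psi_1$, and similarly for $m=2,3$. All other values are zero. \eop

In particular, every coordinate must be touched by some orbit. We call $m\in\{1,2,3\}$ a {\em position}, and divide the six coordinates of $\Lambda_m$ and $\Psi_m$ into four {\em blocks}:
$$ ss\colon\ \Lambda_m^{ss},\Psi_m^{ss};\qquad aa\colon\ \Lambda_m^{aa},\Psi_m^{aa};\qquad
sa\colon\ \Psi_m^{sa};\qquad as\colon\ \Psi_m^{as}. $$

{\bf Lemma 3.} {\em Let $Y\in U\otimes U$ be decomposable and $\lambda Y^++\mu Y^-=qp$. Then either $\lambda=\mu\ne0$ and $Y\sim qp$, or $\lambda=-\mu\ne0$ and $Y\sim pq$.}
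\smallskip

{\bf Proof.} Clearly $\lambda\mu\ne0$, and $Y^{ss}Y^{aa}=Y^{sa}Y^{as}$ gives $\lambda^2=\mu^2$. \eop

{\bf 3. The orbits of $A$.} An orbit of length $24$ is called {\em regular}. An orbit is {\em diagonal} if all three factors of its tensors are diagonal matrices. Put $\nu={\rm diag}(1,-1,-1)$ and $\nu'={\rm diag}(-1,-1,1)$, so that $(\tau\nu')^2=\nu$.
\smallskip

{\bf Proposition 4.} {\em A diagonal orbit touches only the forms $\Delta$. Every other non-regular $A$-orbit of nonzero decomposable tensors has one of the types below. The subscript is the length, $K$ is the stabilizer of a suitable representative $w=x\otimes y\otimes z$, and the last column lists everything the orbit can touch.}

\begin{longtable}{|l|l|p{8.3cm}|}
\hline type & $K$ & can touch \\ \hline\endhead
$T_3$ & $\langle V,\tau\rangle$ & one block at one position \\ \hline
$Q_4$ & $\langle\pi,\tau\rangle$ & one coordinate of each $\Lambda_m$; one even coordinate of $\Theta$; $\Delta_{000}$ \\ \hline
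$P_6$ & $V$ & $\Lambda_m,\Psi_m$ for one $m$ \\ \hline
$W_6$ & $V$ & $\Theta$ \\ \hline
$E_6$ & $\langle\nu,\tau\rangle$ or $\langle\tau\nu'\rangle$ & one block at each position; all $\Delta$ \\ \hline
$O_6$ & $\langle\nu,\tau\rangle$ or $\langle\tau\nu'\rangle$ & $\Lambda_m,\Psi_m$ for one $m$; $\Theta$ \\ \hline
$R_8$ & $\langle\pi\rangle$ & all $\Lambda_m,\Psi_m$; $\Theta$; one form $\Delta$ \\ \hline
$E_{12}$ & $\langle\nu\rangle$ & all $\Lambda_m,\Psi_m$; all $\Delta$ \\ \hline
$O_{12}$ & $\langle\nu\rangle$ & $\Lambda_m,\Psi_m$ for one $m$; $\Theta$ \\ \hline
$F_{12}$ & $\langle\tau\rangle$ & everything \\ \hline
\end{longtable}

{\em An orbit of type $T_3$, $P_6$, $O_6$ or $O_{12}$ has a distinguished factor, which determines the position in the table; we say that the orbit is attached to this position. Moreover, the following statements and their cyclic shifts hold.

a) Diagonal orbits of total length $\leq2$ together touch at most one form $\Delta$.

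b) For an orbit $O_6$ attached to position $1$, $\Theta$ is a multiple of $x_0y_1\bar z_1$, where $x_0\in\CC s\cup\CC a$. If the orbit contributes $qp$ to $\Psi_1$, then $\Theta$ is a multiple of $x_0qq$.

c) For $R_8$ there are exponents $j_1,j_2,j_3\in{\mathbb Z}/3$, either all equal or all distinct, such that $\Psi_m=0$ if $j_m=0$ and $\Lambda_m=0$ if $j_m\ne0$. If $j_1\ne0$, then
$$ \Psi_1=3\xi_0\bigl(-3(y_0z_0)^+\pm\sqrt{-3}\,(y_0z_0)^-\bigr). $$
In all cases $\Psi_m\ne qp$. The form $\Delta$ in the table has index $\pm(j_1,j_2,j_3)$. If the exponents are equal, then $\Theta^-=0$. If they are distinct, then
$$ \Theta=3\bigl(-(x_0y_0z_0)^+\pm\sqrt{-3}\,(x_0y_0z_0)^-\bigr). $$

d) For $E_{12}$, $\Psi_1$ is a linear combination of $(y_0z_0)^+$ and $(y_0z_0)^-$.

e) For $F_{12}$, $\Theta=2(x_0y_1z_2+x_1y_2z_0+x_2y_0z_1)$, and some odd coordinate of $\Theta$ is zero.}
\smallskip

{\bf Proof.} Up to conjugacy, the nontrivial subgroups of $A$ are the eight groups in the table, $\langle V,\pi\rangle\cong A_4$, and $A$. A group $K$ fixes $w$ exactly when $x,y,z$ are semiinvariants of $K$ whose characters have product $1$.

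Suppose that $K\geq V$. Then in each factor only one of the four components $(\xi_k)_k,x_0,x_1,x_2$ is nonzero. For $K=V$ there are three possibilities: all factors are diagonal; one is diagonal and the other two have the same index $k$ (type $P_6$); or the factors have three different indices (type $W_6$). For $K=\langle V,\tau\rangle$ a non-diagonal semiinvariant has only the component $x_0$, and $x_0\in\CC s\cup\CC a$. This gives diagonal orbits and type $T_3$. A semiinvariant of $\langle V,\pi\rangle$ is diagonal with only one nonzero $\hat\xi_i$, and a semiinvariant of $A$ is scalar. This proves a).

A semiinvariant of $\langle\pi,\tau\rangle$ either has constant diagonal and $x_0=x_1=x_2\in\CC s$, or has zero diagonal and $x_0=x_1=x_2\in\CC a$. The number of factors of the second kind is even. This gives type $Q_4$.

Let $K=\langle\pi\rangle$. Then $\xi_k=\omega^{j_1k}\xi_0$ and $x_k=\omega^{j_1k}x_0$, and similarly for $y,z$ with exponents $j_2,j_3$, where $j_1+j_2+j_3=0$. In each of our sums the three summands coincide, so
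\begin{align*}
\Psi_1&=3\xi_0\bigl((\omega^{j_1}+\omega^{2j_1}-2)(y_0z_0)^++(\omega^{2j_1}-\omega^{j_1})(y_0z_0)^-\bigr),\\
\Theta&=3\bigl(\omega^{j_2-j_3}x_0y_0z_0+\omega^{j_3-j_2}\bar x_0\bar y_0\bar z_0\bigr).
\end{align*}
Also $\hat\xi_i=0$ for $i\ne-j_1$. Together with Lemma 3 this gives c).

Let $K$ be one of $\langle\nu\rangle$, $\langle\nu,\tau\rangle$, $\langle\tau\nu'\rangle$. If $\nu x=x$, then $x_1=x_2=0$. If $\nu x=-x$, then $x_0$ and the diagonal vanish. Either all three factors are fixed by $\nu$ (types $E$), or exactly one is (types $O$). This gives the rows $E_{12}$, $O_{12}$ and statement d).

If in addition $|K|=4$, then a factor with $\nu x=-x$ has $x_2\sim\bar x_1$. A factor with $\nu x=x$ has $x_0\in\CC s\cup\CC a$, and its diagonal is $(\xi_0,\xi_1,\xi_1)$ or $(0,\xi_1,-\xi_1)$. This gives the rows $E_6$, $O_6$ and the first claim of b). For an orbit $O_6$ attached to position $1$, the summand $k=0$ of $\Psi_1$ is zero and the other two are equal by $K$-invariance. For the two forms of the diagonal we get, respectively,
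$$ \Psi_1=2(\xi_0-\xi_1)y_1z_1,\qquad \Psi_1=2\xi_1\bigl(-3(y_1z_1)^++(y_1z_1)^-\bigr). $$
By Lemma 3, $\Psi_1=qp$ is possible only in the first case, with $y_1\sim q$ and $z_1\sim p$. This proves b).

Finally, let $K=\langle\tau\rangle$. The element $\tau$ interchanges the two halves of the sum defining $\Theta$, which gives the formula in e). We have $x_0\in\CC s$ if $\tau x=x$, and $x_0\in\CC a$ if $\tau x=-x$. Thus each factor determines a letter, and the letter $a$ occurs an even number of times. The coordinate of $\Theta$ indexed by the three opposite letters is odd and equals zero. \eop

Since $B$ commutes with $A$, it takes $A$-invariant decompositions to $A$-invariant ones, preserving the types and permuting the positions. So we are free to renumber the positions.
\medskip

{\bf 4. Some necessary conditions.} Call the orbits of types $T_3,Q_4,E_6$ {\em thin}. A thin orbit touches at most one block at each position. Call an orbit {\em full at $m$} if it has type $R_8$, $E_{12}$ or $F_{12}$, or if it has type $P_6$, $O_6$ or $O_{12}$ and is attached to $m$.
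\smallskip

{\bf Lemma 5.} {\em The following holds in an $A$-invariant decomposition without regular orbits.

1) If no orbit is full at $m$, then each of the four blocks at $m$ is touched by an orbit $T_3$ or $E_6$. These orbits have total length $\geq12$.

2) If the only orbit full at $m$ is one of type $R_8$, then both blocks $ss$ and $aa$ at $m$ are touched by thin orbits, and some block at $m$ is touched by an orbit $T_3$ or $E_6$.

3) If there are no orbits $E_6,E_{12},F_{12}$ and at most two orbits $R_8$, then the diagonal orbits have total length $\geq3$.

4) The orbits touching $\Theta$ cannot form any of the following collections: orbits $O_6$ attached to distinct positions; orbits $Q_4$ and at most one orbit $O_6$; one orbit $R_8$ and at most three orbits $Q_4$.}
\smallskip

{\bf Proof.} 1) All four coordinates of $\Psi_m$ must be touched, and orbits $Q_4$ do not touch them.

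2) The orbit $R_8$ contributes zero to one of $\Lambda_m,\Psi_m$, and its contribution to $\Psi_m$ is not $qp$.

3) Otherwise at most three of the four forms $\Delta$ different from $\Delta_{000}$ are touched.

4) By Proposition 4b), an orbit $O_6$ attached to $m$ touches only those coordinates of $\Theta$ which have one particular letter in place $m$. So the first collection misses some coordinate, and the second misses an odd one.

In the third collection all odd coordinates of the contribution of $R_8$ must equal $1$. Thus its exponents are distinct, and the odd coordinates of $x_0y_0z_0$ are equal and nonzero. Hence the ratios $x_0^a/x_0^s$, $y_0^a/y_0^s$, $z_0^a/z_0^s$ have a common value $r$, and $r^2=1$. The even coordinates of the contribution are then $\pm1/\sqrt{-3}\ne1$, so four orbits $Q_4$ would be needed. \eop

{\bf 5. Beginning of the proof of Theorem 1.} In this section and the next we suppose that there is an $A$-invariant decomposition of length $\leq23$. It contains no regular orbit and at most one orbit of length $12$. Here we consider the cases in which no orbit has type $F_{12}$.

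{\em Case 1: there are no orbits of length $8$ or $12$.} By Lemma 5.4) there is an orbit $W_6$, or there are two orbits $O_6$. Suppose that no orbit is full at some position. Then thin orbits take length $\geq12$. Hence there is an orbit $W_6$, and no room is left for any full orbit. All twelve blocks are therefore touched by orbits $T_3$ and $E_6$. The length of such an orbit is at least twice the number of blocks it touches, so the total length is $\geq24$, which is false.

Thus an orbit $P_6$ or $O_6$ is attached to each position. By Lemma 5.3) diagonal orbits take length $\geq3$, so there are no further non-diagonal orbits. This contradicts Lemma 5.4).

{\em Case 2: there is exactly one orbit $R_8$ and no orbit of length $12$.} There is room for at most three orbits $Q_4$, so by Lemma 5.4) there is an orbit $W_6$ or $O_6$. The remaining orbits have total length $\leq9$. If one of them is $P_6$ or $O_6$, then there is at most one thin orbit, while at some position only $R_8$ is full. This contradicts Lemma 5.2).

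Otherwise there are two positions at which only $R_8$ is full. By Lemma 5.2) the remaining orbits include one $E_6$ or two $T_3$, and the only thin orbit that can be added to these is a single $T_3$. So thin orbits touch at most three blocks at these two positions, whereas Lemma 5.2) requires four.

{\em Case 3: there are two orbits $R_8$.} The remaining length is $\leq7$. Suppose that a position $m$ is touched only by orbits $R_8$ and $Q_4$. By Proposition 4c) both orbits $R_8$ must touch $\Psi_m$, so neither touches $\Lambda_m$. Then two orbits $Q_4$ are needed, and there is no room for them.

So each position is touched by an orbit $T_3$, $E_6$, $P_6$ or $O_6$. Within length $7$ this forces an orbit $E_6$, and there are no further non-diagonal orbits. Since $E_6$ touches at most one block at $m$, one orbit $R_8$ touches $\Lambda_m$ and the other touches $\Psi_m$. Thus for each $m$ exactly one of them has $j_m=0$. A triple of exponents contains $0$, $1$ or $3$ zeros, so one triple is $(0,0,0)$ and the other has no zeros. Both triples then consist of equal exponents, and $\Theta^-$ is not touched, a contradiction.

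{\em Case 4: there is an orbit $O_{12}$, attached, say, to position $1$.} The remaining length is $\leq11$. If there is an orbit $R_8$, then there is at most one thin orbit, and Lemma 5.2) fails at position $2$. Otherwise no orbit is full at one of the positions $2,3$, and Lemma 5.1) fails.

{\em Case 5: there is an orbit $E_{12}$.} It does not touch $\Theta$, and the remaining length is $\leq11$. So Lemma 5.4) forces an orbit $W_6$. The maps $\Psi_m$ are then touched only by $E_{12}$ and at most one orbit $T_3$. We may assume that $E_{12}$ contributes $qp$ to both $\Psi_1$ and $\Psi_2$. By Lemma 3 each of $y_0z_0$ and $z_0x_0$ is proportional to $pq$ or $qp$, whence $x_0y_0\sim pp$ or $x_0y_0\sim qq$. The contribution of $E_{12}$ therefore satisfies $\Psi_3^{ss}=\Psi_3^{aa}$ and $\Psi_3^{sa}=\Psi_3^{as}$. It differs from $qp$ in at least two blocks, and one orbit $T_3$ cannot correct both.
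\medskip

{\bf 6. The case of an orbit $F_{12}$.} Now let the decomposition contain an orbit $F$ of type $F_{12}$, with representative $x\otimes y\otimes z$. The odd coordinate of $\Theta$ missed by $F$ is touched by another orbit $X$. It has type $W_6$, type $O_6$, or type $R_8$ with distinct exponents. Besides $F$ and $X$ there is at most one non-diagonal orbit. It has type $T_3$ or $Q_4$, and only $T_3$ is possible if $X$ has type $R_8$.

Suppose that $\tau$ changes the sign of two factors, say $y$ and $z$. These have trace zero, so $F$ touches neither $\Lambda_2$ nor $\Lambda_3$. The orbit $X$ touches at most one $\Lambda_m$. So two thin orbits are needed, which is impossible.

Hence $\tau$ fixes $x$, $y$ and $z$. Write $x_0=\alpha s$, $y_0=\beta s$, $z_0=\gamma s$. We have $x_2=\bar x_1$ and $\hat\xi_1=\hat\xi_2=\xi_0-\xi_1$, and similarly for $y,z$. The contributions of $F$ are
\begin{gather}
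\Lambda_1=\hat\xi_0\bigl(\beta\gamma\,ss+2(y_1z_1)^+\bigr),\qquad
\Psi_1=2\hat\xi_1(y_1z_1-\beta\gamma\,ss), \label{F1}\\
\Theta=2(\alpha\,sy_1\bar z_1+\gamma\,x_1\bar y_1s+\beta\,\bar x_1sz_1), \label{F2}
\end{gather}
together with the cyclic shifts of (\ref{F1}). In particular, $F$ does not touch $\Theta^{aaa}$.

Call a position $m$ {\em tight} if $F$ contributes $qp$ to $\Psi_m$. If position $1$ is tight, then the decomposable tensor $2\hat\xi_1y_1z_1$ agrees with $qp$ in three coordinates, and hence in the fourth. So tightness of position $1$, $2$ or $3$ implies, respectively,
\begin{align*}
&y_1\sim q,\quad z_1\sim p,\quad \beta\gamma=0;\\
&z_1\sim q,\quad x_1\sim p,\quad \gamma\alpha=0;\\
&x_1\sim q,\quad y_1\sim p,\quad \alpha\beta=0.
\end{align*}
Consequently {\em at most one position is tight}. This excludes the case where $X$ has type $W_6$, since then orbits other than $F$ touch at most one $\Psi_m$.

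Let $X$ have type $O_6$ and be attached to position $1$. Positions $2$ and $3$ are not both tight, so we may assume that there is an orbit $T_3$ attached to position $2$, and that position $3$ is tight. Only $F$ and $X$ touch $\Theta$. Since $X$ touches $\Theta^{aaa}$, it touches no coordinate beginning with $s$. So (\ref{F2}) gives
$$ 2\alpha\,y_1\bar z_1+2x_1^s(\gamma\,\bar y_1s+\beta\,sz_1)=pp. $$
The coordinate $aa$ shows that $\alpha\ne0$, whence $\beta=0$. Since $y_1\sim p$, $\bar y_1\sim q$ and $x_1^s\ne0$, it follows that $\gamma=0$ and $z_1\sim q$. Then $F$ contributes a multiple of $qq$ to $\Psi_2$. Any such multiple differs from $qp$ in at least two blocks, a contradiction.

It remains to consider $X$ of type $R_8$. We may assume that $j_1=0$. Then $X$ does not touch $\Psi_1$, $\Lambda_2$, $\Lambda_3$, or any form $\Delta$ other than $\Delta_{012}$. Let $x'\otimes y'\otimes z'$ be its representative. As $X$ touches $\Theta^{aaa}$, the $a$-coordinates of $x'_0,y'_0,z'_0$ are nonzero.

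First suppose that there is an orbit $T_3$. Then there are no diagonal orbits, and the forms $\Delta_{111}$, $\Delta_{120}$, $\Delta_{201}$ give
$$ 2\hat\xi_1\hat\eta_1\hat\zeta_1=2\hat\xi_1\hat\eta_1\hat\zeta_0=2\hat\xi_1\hat\eta_0\hat\zeta_1=1. $$
So $\hat\eta_0=\hat\eta_1$ and $\hat\zeta_0=\hat\zeta_1$. By (\ref{F1}), for $m=2,3$ the contributions of $F$ to $\Lambda_m^{aa}$ and $\Psi_m^{aa}$ are equal. If $T_3$ is not attached to such an $m$, both equal $-1$, and so $X$ does not touch $\Psi_m^{aa}$. By the formula in Proposition 4c), the $m$-th factor of $x'\otimes y'\otimes z'$ then has zero diagonal. Hence $X$ does not touch $\Psi_m$ at all, and $m$ is tight. Position $1$ is also tight unless $T_3$ is attached to it. Thus two positions are tight, a contradiction.

Now suppose that there is no orbit $T_3$. Then position $1$ is tight. Interchanging positions $2$ and $3$ if necessary, we have $y_1\sim q$, $z_1\sim p$ and $\beta=0$. Only $F$ touches $\Lambda_2$ and $\Lambda_3$. The equation for $\Lambda_3$ gives $(x_1q)^+\sim ss-aa$, that is, $x_1\sim p$. Then $(z_1x_1)^+\sim ss+aa$, and the equation for $\Lambda_2$ gives $\gamma\alpha\ne0$. By (\ref{F2}) the contribution of $X$ to $\Theta$ must be
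$$ ppp-\lambda\,sqq-\mu\,pps,\qquad \lambda\mu\ne0. $$
By Proposition 4c) this contribution satisfies $\Theta^{sss}\Theta^{aaa}=\Theta^{saa}\Theta^{ass}$. So $1-\lambda-\mu=(1-\lambda)(1-\mu)$, that is, $\lambda\mu=0$. This contradiction proves statement 1) of Theorem 1.
\medskip

{\bf 7. Decompositions with cyclic symmetry.} Invariance under $\sigma$ allows us to carry the count up to length $26$.
\smallskip

{\bf Proposition 6.} {\em An $A\times\langle\sigma\rangle$-invariant decomposition of length $\leq26$ consists of a regular $A$-orbit and diagonal orbits of total length $\leq2$. The regular orbit contains a tensor of the form $x\otimes\pi x\otimes\pi^2x$.}
\smallskip

{\bf Proof.} Each $A$-orbit of the decomposition either is $\sigma$-stable or belongs to a {\em triple} of orbits of the same type permuted by $\sigma$. Orbits attached to a position always form triples, with one orbit at each position.

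Let $w$ lie in a stable orbit and have stabilizer $K$. Then $\sigma w=gw$, where $g\in N_A(K)$ and $g^3\in K$. The order of $N_A(K)/K$ is divisible by $3$ only for $K=1$ and $K=V$. For all other $K$ we get $\sigma w=w$, so $w$ is a cube $x^{\otimes3}$. Thus a stable orbit is regular, is diagonal, has type $W_6$, or consists of cubes. For a cube the definitions give
\begin{equation}\label{cube}
\Theta^-=0,\qquad \Psi_1^{sa}=\Psi_1^{as}.
\end{equation}

Assume that there is no regular orbit. If there is a triple of type $R_8$, then the remaining length is $\leq2$, and at most four of the five forms $\Delta$ are touched. So there is no such triple.

Suppose that there is a triple of type $P_6$, $O_6$ or $E_6$. The remaining length is $\leq8$. If there is an orbit $W_6$, only length $\leq2$ is left. This contradicts Lemma 5.3) for the types $P_6,O_6$ and Lemma 5.1) for the type $E_6$. So all the other non-diagonal orbits consist of cubes. By (\ref{cube}) the triple must touch $\Theta^-$, so it has type $O_6$. By Lemma 5.4) there is also an orbit $Q_4$ or $R_8$, and Lemma 5.3) excludes $R_8$. The orbit $Q_4$ leaves no room for $E_6$. Hence $\Psi_1$ is touched only by the orbit $O_6$ attached to position $1$. By Proposition 4b) the triple contributes to $\Theta$ a multiple of
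$$ sqq+qsq+qqs\qquad\mbox{or}\qquad aqq+qaq+qqa. $$
In the first case $\Theta^{aaa}=0$, and in the second $\Theta^{aaa}=3\Theta^{ass}$. Both contradict Proposition 2.

So non-diagonal triples can only have types $T_3$, $Q_4$ and $W_6$. Since $\Theta^-\ne0$ and $\Psi_1^{sa}\ne\Psi_1^{as}$, there are an orbit $W_6$ and a triple $T_3$ touching one of the blocks $sa,as$ at position $1$. The remaining length is $\leq11$. By (\ref{cube}) a thin orbit of cubes touches neither of these blocks. So the other block is touched by a second triple $T_3$, or by an orbit $R_8$ with $j_1\ne0$. What is left has length $\leq3$ and is therefore diagonal. Then $\Lambda_1$ is not touched, a contradiction.

Thus there is a regular orbit. The other orbits have total length $\leq2$, so they are diagonal. The regular orbit is stable, and $\sigma w=gw$ with $g^3=1$. By (\ref{cube}), $g\ne1$. All elements of order $3$ are conjugate in $A$, so we can choose $w=x\otimes y\otimes z$ with $g=\pi^{-1}$. Then $y\sim\pi x$ and $z\sim\pi^2x$, and it remains to rescale $x$. \eop

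{\bf 8. The regular orbit.} Let $w=x\otimes\pi x\otimes\pi^2x$ be as in Proposition 6. Its orbit is the only one touching $\Theta$, $\Lambda_1$ and $\Psi_1$, and we have
\begin{equation}\label{reg}
y_kz_k=x_{k-1}x_{k+1},\qquad
\Theta=\sum_k(x_kx_kx_k+\bar x_k\bar x_{k+1}\bar x_{k+2}).
\end{equation}

{\bf Proof of statement 3).} The standard decomposition is $G$-invariant and has length $27$. Suppose that a shorter $G$-invariant one exists. The stabilizer of $w$ in $G$ projects isomorphically onto $B$. It contains $\pi\sigma$ and an element $g\rho$ with $g\in A$. Since $\rho$ inverts $\sigma$, the element $g$ inverts $\pi$, so $g\in\langle\pi\rangle\tau$. Replacing $x$ by some $\pi^jx$, we may assume that $g=\tau$.

Then $\tau x^t=\varepsilon x$ with $\varepsilon=\pm1$, and $\tau\rho w=\varepsilon^3w$ shows that $\varepsilon=1$. This means that $\xi_2=\xi_1$ and $x_2=x_1$. By (\ref{reg}),
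$$ \Lambda_1=\hat\xi_0(x_1x_1+2x_0x_1)^+,\qquad
\Psi_1^+=2\hat\xi_1(x_0x_1-x_1x_1)^+,\qquad
\Psi_1^-=\hat\xi_1(x_0x_1-x_1x_0). $$
As $\Lambda_1=\Psi_1^+=ss-aa$, both $(x_1x_1)^+$ and $(x_0x_1)^+$ are multiples of $ss-aa$. So $x_1$ is orthogonal to itself and to $x_0$ with respect to the nondegenerate form $u^sv^s+u^av^a$ on $U$. Therefore $x_0$ and $x_1$ are linearly dependent, and $\Psi_1^-=0$, a contradiction. \eop

{\bf Proof of statement 2).} We first recall the decomposition of Grochow and Moore [4]. Let $v_1,\ldots,v_4$ be the columns with entries $\pm1$ whose product is $-1$, and let $I$ be the identity matrix. Since $\sum v_i=0$ and $\sum v_iv_i^t=4I$, expanding the brackets gives
$$ \T=I^{\otimes3}+\frac1{64}\sum_{i,j,k=1}^4
v_i(v_j-v_i)^t\otimes v_j(v_k-v_j)^t\otimes v_k(v_i-v_k)^t. $$
Only the $24$ summands with distinct $i,j,k$ are nonzero. They are permuted by $\sigma$, and also by $A$, because each element of $A$ permutes the $v_i$ up to a common sign. So $\ell(A\times\langle\sigma\rangle)\leq25$.

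By Proposition 6 it remains to show that the orbit of $w$ alone is not a decomposition. Suppose that it is. Put
$$ u=\hat\xi_1,\quad v=\hat\xi_2,\quad \kappa=u^3+v^3,\quad
b_i=\sum_k\omega^{ik}x_k^s,\quad c_i=\sum_k\omega^{ik}x_k^a. $$
The equations for $\Delta_{000}$, $\Delta_{111}$ and $\Delta_{012}$ read
$$ 2\hat\xi_0^3=1,\qquad \kappa=1,\qquad \hat\xi_0uv=-1. $$
Hence $\{u^3,v^3\}=\{2,-1\}$. We rewrite some other equations of Proposition 2 by means of (\ref{reg}) and the identity
$$ \sum_kd_ke_{k+\mu}f_{k+\mu'}=\frac19\sum_{i+j+l=0}\omega^{-j\mu-l\mu'}\hat d_i\hat e_j\hat f_l. $$
Eliminating $\hat\xi_0$ and writing $\kappa$ for $1$, we obtain the following system, in which each equation is labelled by its source:
\begin{align}
\Lambda_1^{ss}\colon\quad & b_0^2-b_1b_2=-3uv, \label{e1}\\
\Lambda_1^{aa}\colon\quad & c_0^2-c_1c_2=3uv, \label{e2}\\
\Theta^{aaa}\colon\quad & c_0c_1c_2=\kappa, \label{e3}\\
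\Lambda_1^{aa}-\Psi_1^{aa}\colon\quad & u(c_1^2-c_0c_2)+v(c_2^2-c_0c_1)=3\kappa, \label{e4}\\
\Psi_1^{sa}+\Psi_1^{as}\colon\quad & u(2c_1b_1-c_2b_0-c_0b_2)=v(2c_2b_2-c_1b_0-c_0b_1), \label{e5}\\
\Psi_1^{sa}-\Psi_1^{as}\colon\quad & u(c_0b_2-c_2b_0)+v(c_0b_1-c_1b_0)=6\kappa, \label{e6}\\
\Theta^{saa}\colon\quad & \textstyle\sum_ib_i(2c_i^2+c_{i+1}c_{i+2})=9\kappa. \label{e7}
\end{align}

By (\ref{e2}) and (\ref{e3}), $c_0^3-3uvc_0=u^3+v^3$, so $c_0=\omega^ju+\omega^{-j}v$ for some $j$. Replacing $x$ by $\pi^jx$, we may assume that $c_0=u+v$. With $\kappa=u^3+v^3$, the system (\ref{e1})--(\ref{e7}) is homogeneous, and it is preserved by interchanging $(u,b_1,c_1)$ with $(v,b_2,c_2)$. Therefore it has a solution with
$$ v=1,\qquad u^3=-2,\qquad \kappa=-1,\qquad c_0=u+1,\qquad c_1c_2=u^2-u+1. $$
Multiplying (\ref{e4}) by $c_1^2$, we see that $c_1$ is a root of
$$ h(t)=ut^4-(u+1)t^3+3t^2+ut+(u^2-u+1)^2. $$

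We claim that $h$ is irreducible over the cubic field $L=\QQ(u)$. By Hensel's lemma $L$ embeds in $\QQ_5$ with $u\equiv2$, and in $\QQ_{11}$ with $u\equiv4$. In both cases $h$ has integral coefficients and its leading coefficient is a unit. Modulo $5$,
$$ h\equiv2(t+1)(t^3-t+2), $$
and the cubic factor has no roots. So if $h$ were reducible over $L$, it would have a root in $L$, and hence a root modulo $11$. But modulo $11$ we have $h\equiv4t^4-5t^3+3t^2+4t+4$, whose values at $t=0,1,\ldots,10$ are $4,10,4,1,2,5,5,5,5,2,1$. The claim follows.

Since $h$ is irreducible and $-1$ is a simple root modulo $5$, the field $L(c_1)$ embeds in $\QQ_5$ in such a way that
$$ u\equiv2,\qquad c_0\equiv3,\qquad c_1\equiv-1,\qquad c_2\equiv2\pmod5. $$
The equations (\ref{e5})--(\ref{e7}) form a linear system for $b_0,b_1,b_2$ over $L(c_1)$, whose reduction is
$$ b_1\equiv0,\qquad 2b_0+3b_1+b_2\equiv-1,\qquad b_0+3b_1\equiv1\pmod5. $$
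Its determinant is thus a $5$-adic unit. So the $b_i$ lie in $L(c_1)$, are $5$-adic integers, and satisfy $(b_0,b_1,b_2)\equiv(1,0,2)$. Now (\ref{e1}) gives $1\equiv-6\pmod5$, which is false. This proves statement 2), and with it Theorem 1. \eop

\begin{center}\textbf{References}\end{center}

1. Laderman J., A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications // Bull. Amer. Math. Soc. 82 (1976), 126--128.

2. Burichenko V.P., Symmetries of matrix multiplication algorithms. I // arXiv: 1508.01110, 2015.

3. Chiantini L., Ikenmeyer C., Landsberg J.M., Ottaviani G., The geometry of rank decompositions of matrix multiplication I: $2\times2$ matrices // Experimental Mathematics 28:3 (2019), 322--327.

4. Grochow J.A., Moore C., Matrix multiplication algorithms from group orbits // arXiv: 1612.01527, 2016.

5. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of rank decompositions of matrix multiplication II: $3\times3$ matrices // J. Pure Appl. Algebra 223:8 (2019), 3205--3224.

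6. Burichenko V.P., Non-existence of a short algorithm for multiplication of $3\times3$ matrices with group $S_4\times S_3$ // Trudy Instituta Matematiki 30:1--2 (2022), 99--116. See also arXiv: 2211.03404.

7. Burichenko V.P., Non-existence of a short algorithm for multiplication of $3\times3$ matrices whose group is $S_4\times S_3$, II // Trudy Instituta Matematiki 31:1 (2023), 101--111. See also arXiv: 2211.04032.

8. Yang J., Ruling out low-rank matrix multiplication tensor decompositions with symmetries via SAT // arXiv: 2402.01011, 2024.

9. Tomar T.S., The rank of $3\times3$ matrix multiplication over ${\mathbb F}_2$ is 23 // arXiv: 2610.11823, 2026.

\end{document}
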